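# Inference in Domain-Size Aware Markov Logic Networks: A Dichotomy under Arbitrary Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-size aware Markov logic networks (DA-MLNs) divide each weight by the largest number of connections of an atom in its formula. The aim is to learn on a small domain and predict on a large one, which requires inference on the large domain given evidence. We determine which formula shapes make this tractable, for fixed quantifier-free networks with finite weights over one domain.

Call a formula *separated* if its atoms with the most connections have pairwise equal or disjoint sets of variables. We prove that every DA-MLN with separated formulas has a fully polynomial randomized approximation scheme and a polynomial-time approximate sampler. This holds for arbitrary evidence, any number of variables, unobserved predicates of any arity, and weights of any sign and size. The degree of the polynomial depends on the network and its weights. Conversely, every non-separated pattern of variable sets supports a two-formula DA-MLN for which approximation is NP-hard.

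We also treat other power-law scalings. Above the geometric mean of the two largest connection numbers, taken over distinct nonempty variable sets, inference is tractable. Below it, every shape with an atom containing all its variables supports a hard network.

## 1 Introduction

Markov logic describes a relational domain by a few weighted first-order formulas, which can be grounded on a population of any size. With fixed weights, predictions often degenerate as the population grows. Mittal, Bhardwaj, Gogate and Singla [11] therefore introduced DA-MLNs, in which each weight is divided by a factor computed from the connections of the atoms in its formula. They trained on small databases and answered queries on much larger ones by Gibbs sampling.

This leaves open whether such queries can be answered efficiently at all. Consider the rule
$$Smokes(u)\wedge Friend(u,v)\Rightarrow Smokes(v)$$
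in a town where some friendships and some smoking habits are known. The evidence destroys the symmetry on which lifted inference relies. Gibbs sampling offers no general guarantee either. Even the DA-MLN $2: Q(u)\Leftrightarrow Q(v)$ is a low-temperature Curie–Weiss model, on which it mixes exponentially slowly [10].

Our main contribution is a dichotomy. The *shape* of a formula is the family of variable sets of its atoms. It is *separated* if its smallest members are pairwise disjoint.

- Every fixed DA-MLN whose formulas are separated admits approximate inference in time polynomial in the domain size and the inverse error, for all finite weights and all evidence (Theorem 2).
- Every other shape supports a fixed DA-MLN for which approximate inference is NP-hard (Theorem 1).

Every formula containing a unary atom is separated, and so is every unit clause. This includes all the benchmark formulas of [11]. For separated formulas, weights in a fixed box can also be learned to near-global optimality in polynomial time, even with missing data (Corollary 2).

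Our second contribution concerns the choice of scaling factor, which [11] leaves for future work. We show that the computational threshold is the geometric mean of the two largest connection numbers, counted over distinct nonempty variable sets (Theorem 3). The hardness half of this statement assumes an atom that contains all the variables. For the shape of the rule above, the DA-MLN factor is exactly the smallest power of the domain size that guarantees tractability, unless NP = RP.

We first review related work and background. We then characterize the hard shapes, give the algorithm for separated networks, and treat other scaling factors. We close with open questions.

## 2 Related Work

Mittal et al. [11] compute limiting marginals for several one-formula DA-MLNs. They observe that inference reduces to inference in a standard MLN, and do not study its complexity. Weitkämper [19], Koponen [9], and Tousinejad and Koponen [15] investigate limit probabilities with and without scaling. Our question concerns finite domains with arbitrary evidence, where no limit need exist.

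Van den Broeck [16] shows that two-variable networks admit exact inference in time polynomial in the domain size. Van den Broeck and Davis [18] show that conditioning on binary evidence is #P-hard. Van den Broeck and Darwiche [17] recover tractability when that evidence has bounded Boolean rank. We allow approximation, and restrict neither the evidence nor the number of variables.

Risteski [13] and Jain, Koehler and Mossel [6] approximate the partition function of a dense Markov random field on $N$ variables within a factor $e^{\varepsilon N}$. This is too coarse to determine marginals. The closest earlier result is that of Koehler, Lee and Risteski [8]. They obtain relative error $\varepsilon$ for Ising models whose spectrum lies in a short interval apart from boundedly many bounded outliers. Their theorem covers the rule above when *all* friendships are observed. We borrow their use of the Hubbard–Stratonovich transform on a grid. However, a separated DA-MLN is in general neither pairwise nor dense, and the interactions among its atoms of one arity are set by unobserved atoms of higher arity.

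Spectral gaps under small Hessians are due to Eldan, Koehler and Zeitouni [5], Adhikari et al. [1] and Anari et al. [2]. We need a one-sided version over general alphabets. We prove it by the Bochner method [4], with a signed two-site correction of the kind used by Boban, Li and Oveis Gharan [3]. Our passage between arities follows the two-scale idea of Otto and Reznikoff [12]. Our reductions follow the tradition of encoding Max-Cut in a spin system [7], with phases of gadgets serving as spins [14].

## 3 Background

We use a finite relational vocabulary of maximum arity $\rho$ and one domain $[n]=\{1,\dots,n\}$. Formulas contain no quantifiers, functions or constants. A *world* $x$ assigns truth values to all ground atoms. *Evidence* $\omega$ is an arbitrary partial assignment.

**Definition 1. (DA-MLN [11])** Let $F$ have $k$ variables. An atom of $F$ with variable set $A$ has $n^{k-|A|}$ *connections*. The *scaling-down factor* of $F$ is the largest of these numbers, $s=n^{k-a}$, where $a$ is the least $|A|$. A DA-MLN is a finite set of weighted formulas $(F_i,w_i)$. It defines
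$$H(x)=\sum_i \frac{w_i}{s_i}\,n_i(x),\qquad Z(\omega)=\sum_{x\supseteq\omega}e^{H(x)},\qquad P(x\mid\omega)=\frac{e^{H(x)}}{Z(\omega)}\quad(x\supseteq\omega),$$
where $n_i(x)$ counts the true groundings of $F_i$, including those with repeated constants.

The network is fixed, and its weights are finite, polynomial-time computable reals. The input consists of $n$ in unary and $\omega$. Constants $c,C>0$ and those in $O(\cdot)$ may depend on the network, but never on $n$ or $\omega$.

**Definition 2. (Tractable, hard)** A network is *tractable* if a randomized algorithm running in time $\mathrm{poly}(n,1/\varepsilon)$ can

(a) estimate $Z(\omega)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and

(b) sample from $P(\cdot\mid\omega)$ within total variation distance $\varepsilon$.

It is *hard* if approximating $Z(\omega)$ within a factor $2$ is NP-hard.

Part (a) gives relative approximations of $P(\omega'\mid\omega)=Z(\omega')/Z(\omega)$ for all $\omega'\supseteq\omega$. For a hard network, even single-atom marginals cannot be approximated to additive error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, unless NP = RP. Otherwise we could fix the atoms one by one to their apparently likelier values and recover $Z(\omega)$ by the chain rule.

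For a function $\Phi$ on a finite product $\prod_U\Omega_U$, write $Z[\Phi]=\sum_x e^{\Phi(x)}$ and $\pi[\Phi]=e^\Phi/Z[\Phi]$. A distribution has *Poincaré constant* at most $\kappa$ if, for all $f$,
$$\operatorname{Var}f\le\kappa\,\mathcal E(f),\qquad \mathcal E(f)=\sum_U\mathbb E\operatorname{Var}(f\mid x_{-U}).$$

**Fact 1.** *Suppose there are $n^{O(1)}$ coordinates with bounded alphabets, and $\Phi_0,\Phi_1$ are efficiently computable and polynomially bounded. Suppose every $\pi[\Phi_0+t\Phi_1]$, $0\le t\le1$, has Poincaré constant $O(1)$. Then in time $\mathrm{poly}(n,1/\varepsilon)$ one can sample any of these distributions within distance $\varepsilon$, and estimate $Z[\Phi_0+\Phi_1]/Z[\Phi_0]$ within $1\pm\varepsilon$ with failure probability $\varepsilon$.*

This is standard [7, 10]. The Gibbs sampler has inverse-polynomial spectral gap, and all probabilities are at least $e^{-n^{O(1)}}$. Taking steps in $t$ of size at most $1/\max|\Phi_1|$ writes the ratio as a product of polynomially many expectations of variables in $[1/e,e]$.

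## 4 Characterizing the Hard Shapes

### 4.1 Motivation

The formulas $Q(u)\Leftrightarrow Q(v)$ and $R(u,v)\Leftrightarrow R(u,v')$ both have connection numbers $(n,n)$. With a large weight, the first makes one collective decision: most atoms are true, or most are false. The second makes $n$ decisions, one for each $u$, and evidence can couple them along an arbitrary graph. The difference is the shared variable.

**Definition 3. (Shape, separated)** The *shape* of a formula is the set of variable sets of its atoms, up to renaming variables. A shape is *separated* if its distinct members of minimum size are pairwise disjoint. A formula is separated if its shape is, and a network is separated if all its formulas are.

**Example:** A formula having an atom with at most one variable is separated. So is $R(u,v)\wedge T(u,v,u')\Rightarrow R(u',v')$. The transitivity rule is not.

### 4.2 Overlap Gives Hardness

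**Theorem 1.** *For every non-separated shape $\sigma$, there is a hard DA-MLN consisting of two formulas of shape $\sigma$.*

**Proof:** Take distinct intersecting members $A,B$ of minimum size. List $A\cap B$, $A\setminus B$ and $B\setminus A$ as tuples $\mathbf u,\mathbf v,\mathbf v'$. All three are nonempty, and $|\mathbf v|=|\mathbf v'|$. Let $\Theta$ be a conjunction of atoms with fresh predicates, one for each member of $\sigma$. The evidence will make all their groundings true. The network is
$$2:\ \Theta\wedge\big(R(\mathbf u,\mathbf v)\Leftrightarrow R(\mathbf u,\mathbf v')\big),$$
$$\log 3:\ \Theta\wedge L(\mathbf u,\mathbf v)\wedge\neg\big(R(\mathbf u,\mathbf v)\Leftrightarrow R(\tilde{\mathbf u},\tilde{\mathbf v})\big),$$
where the tilde exchanges $u_1$ and $v_1$. The predicate $R$ is unobserved, and we view its ground atoms as spins $\xi=\pm1$.

Each value of $\mathbf u$ defines a cluster of $N=n^{|\mathbf v|}$ spins. The first formula contributes $N+(\sum\xi)^2/N$ per cluster, so its partition function $Z_0$ is efficiently computable. We have $e^{\mu^2/N}\propto\int e^{h\mu-Nh^2/4}\,dh$. Under the first formula alone, each cluster therefore independently draws a field $h$ with density proportional to
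$$e^{-N\varphi(h)},\qquad \varphi(h)=h^2/4-\log\cosh h.$$
Given $h$, its spins are independent with mean $\tanh h$.

The even function $\varphi$ has exactly two minima $\pm h_*\ne0$, both nondegenerate, and grows quadratically. Thus $\varphi(h)-\varphi(h_*)$ lies between two positive multiples of $(|h|-h_*)^2$, and
$$\Pr\big(\big||h|-h_*\big|>N^{-1/4}\big)\le Ce^{-c\sqrt N}.\tag{1}$$

Let $\mathcal G$ be a simple graph with $m$ vertices and maximum cut size $\mathrm{mc}(\mathcal G)$. Replace each vertex by $m^2$ copies and each edge by a complete bipartite graph. The new graph has vertex set $[m^3]$ and edge set $E'$. Its maximum cut has size $m^4\mathrm{mc}(\mathcal G)$, because the size of a cut is affine in the number of copies of any one vertex on a given side.

Take $n=m^{36}$. Make $L$ true exactly at $\mathbf u=(i,1,\dots,1)$, $\mathbf v=(j,1,\dots,1)$, for the edges $ij\in E'$ with $i<j$. Each edge then contributes a factor $3$ when a certain spin in cluster $(i,1,\dots,1)$ differs from a certain spin in cluster $(j,1,\dots,1)$. No spin is used twice. Writing $h_i$ for the field of cluster $(i,1,\dots,1)$, we get
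$$Z(\omega)/Z_0=\mathbb E\,\Pi(h),\qquad \Pi(h)=\prod_{ij\in E'}(2-\tanh h_i\tanh h_j).$$
Put $t_*=\tanh h_*$. The maximum $\Pi_*$ of $\Pi$ over $\{\pm h_*\}^{m^3}$ satisfies
$$\log\Pi_*=|E'|\log(2-t_*^2)+m^4\,\mathrm{mc}(\mathcal G)\log\frac{2+t_*^2}{2-t_*^2}.$$

Suppose every $|h_i|$ is within $N^{-1/4}$ of $h_*$. Rounding the fields to $\pm h_*$ then changes $\log\Pi$ by at most $2|E'|N^{-1/4}=o(1)$. By (1) and $1\le\Pi\le3^{m^6}$, the remaining event contributes $o(1)$ to $\mathbb E\Pi$. The signs of the $h_i$ are uniform and independent of their absolute values. Hence
$$(1-o(1))\,2^{-m^3}\Pi_*\le Z(\omega)/Z_0\le(1+o(1))\,\Pi_*.$$
A factor-2 approximation of $Z(\omega)$ gives $\log\Pi_*$ to within $O(m^3)$. For large $m$, this determines $\mathrm{mc}(\mathcal G)$. ∎

## 5 Separated DA-MLNs

Throughout this section, the network is separated.

### 5.1 Intuition

A DA-MLN has several scales. Atoms on $\ell$ constants are governed by a part of $H$ of size $n^\ell$. Separation suggests that each scale makes only boundedly many collective decisions, which we can describe by a few linear statistics. We enumerate the approximate values of these statistics and confine the distribution near each value by a quadratic penalty.

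The difficulty is that the right statistics depend on unobserved atoms. For $Smokes$ they depend on the friendship matrix, which can be any matrix consistent with the evidence. We therefore work from high arity to low. Once the decisions at higher arities are fixed, we sample those atoms and compute the statistics for the next arity from the samples. We must then prove that feedback from lower arities cannot invalidate this choice.

### 5.2 Definitions

**Notation:** For $U\subseteq[n]$ with $|U|\le\rho$, the *block* $x_U$ is the assignment to the ground atoms whose set of constants is exactly $U$. Its *size* is $|U|$. Let $\Omega_U$ be the set of its values consistent with $\omega$, so that $1\le|\Omega_U|\le C$. The worlds extending $\omega$ form the product $\prod_U\Omega_U$.

An *index* is a pair $i=(U,\alpha)$ with $\alpha\in\Omega_U$. We write $x^i$ for $x$ with $x_U$ replaced by $\alpha$. The *Hessian* of a function $f$ is the symmetric matrix
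$$\nabla^2f(x)_{ij}=f(x^{ij})-f(x^i)-f(x^j)+f(x)$$
for indices in different blocks, with zero entries within a block. Let $\delta_Uf$ be the largest change in $f$ caused by changing block $U$. Let $\delta_{UV}f$ be the largest absolute Hessian entry, over all $x$, between blocks $U$ and $V$.

A vector $g$ is *balanced* if $\sum_\alpha g(U,\alpha)=0$ for each $U$. We write $|g|$ for its Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix.

**Definition 4. (Level)** Let $F$ have $k$ variables and factor $s=n^{k-a}$. A grounding of $F$ with $k-j$ distinct constants has *level* $\max(0,a-j)$. Its *term* is its truth indicator multiplied by the *coefficient* $w/s$. Let $H_\ell$ be the sum of all terms of level $\ell$, so that $H=H_0+\dots+H_\rho$.

**Definition 5. (Order)** A function $K$ has *order $\ell$ with constant $L$* if, for all distinct blocks $U,V$,
$$\delta_UK\le Ln^{\ell-|U|},\qquad \delta_{UV}K\le Ln^{\ell-|U\cup V|}.$$

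**Definition 6. (Stable)** A family of functions $\Phi$ of the blocks of size at least $\ell$ is *$\ell$-stable* if

(a) $|\Phi|=O(n^\rho)$ and $\delta_U\Phi=O(1)$ for all $U$, and

(b) for every $L$ there are $\kappa,n_0$ such that $\pi[\Phi+K]$ has Poincaré constant at most $\kappa$ whenever $n\ge n_0$ and $K$ is a function of the same blocks of order $\ell-1$ with constant $L$.

All constants are uniform over the family, which ranges over $n$, $\omega$ and any other parameters. We also call the members of such a family stable. The function $K$ represents the feedback from lower levels.

### 5.3 Properties

**Proposition 1.** *(a) For every $T\subseteq[n]$, the absolute coefficients of the level-$\ell$ groundings whose constants include $T$ sum to $O(n^{\ell-|T|})$. In particular, $|H_\ell|=O(n^\ell)$ and $H_\ell$ has order $\ell$.*

*(b) For $\ell\ge1$, a term of level $\ell$ reads only blocks of size at least $\ell$. The distinct blocks of size exactly $\ell$ that it reads are pairwise disjoint.*

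**Proof:** There are $O(n^{k-j-|T|})$ groundings with $k-j$ constants that include $T$, each with coefficient $O(n^{a-k})$. This gives (a).

For (b), let $\vartheta$ be such a grounding, with $\ell=a-j$. Call $|A|-|\vartheta(A)|$ the loss of a variable set $A$. Every loss is at most $j$, and the losses of two disjoint sets sum to at most $j$. Hence $|\vartheta(A)|\ge\ell$ for each atom, with equality only if $|A|=a$ and its loss is $j$. Two distinct blocks of size $\ell$ thus come from two distinct sets of minimum size, which are disjoint by separation. Then $2j\le j$, so $\vartheta$ is injective and the blocks are disjoint. ∎

**Proposition 2.** *The matrix $\tau_{UV}=n^{(|U|+|V|)/2-|U\cup V|}$ has norm $O(1)$.*

**Proof:** At most $2^{|U|}n^j$ sets $V$ have $|V\setminus U|=j$. Hence $\sum_V\tau_{UV}n^{-|V|/2}\le Cn^{-|U|/2}$, and Schur's test applies. ∎

Since the alphabets are bounded, a matrix on indices with entries $O(\tau_{UV})$ also has norm $O(1)$. We next give a mixing criterion. It is one-sided because our penalties create negative eigenvalues that need not be small.

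**Proposition 3.** *There is an absolute constant $\eta_0>0$ with the following property. Let $\Phi$ be a function on a finite product space. Suppose that at every $x$,*

*(a) $g^\top\nabla^2\Phi(x)g\le|g|^2/2$ for every balanced $g$, and*

*(b) for each block $U$, the squares of the entries in the rows $(U,\cdot)$ of $\nabla^2\Phi(x)$ sum to at most $\eta_0$.*

*Then $\pi=\pi[\Phi]$ has Poincaré constant at most $4$.*

**Proof:** Constants in this proof are absolute. Let $P_Uf=\mathbb E[f\mid x_{-U}]$, $Q_U=I-P_U$ and $\mathcal L=\sum_UQ_U$. The operator $\mathcal L$ is positive semidefinite, its kernel consists of the constants, and $\mathbb E[f\mathcal Lf]=\sum_U\mathbb E(Q_Uf)^2=\mathcal E(f)$. It therefore suffices to prove $\mathbb E(\mathcal Lf)^2\ge\mathcal E(f)/4$.

Define the balanced vector
$$g_x(U,\alpha)=\pi(\alpha\mid x_{-U})\,(Q_Uf)(x^{(U,\alpha)}).$$
Then $\mathbb E|g_x|^2\le\mathcal E(f)$. Let $B_{UV}(x)$ be the contribution of the ordered pair $(U,V)$ to $g_x^\top\nabla^2\Phi(x)g_x$.

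Fix $U\ne V$ and condition on all other blocks. Let $\nu(\alpha,\beta)$ be the conditional law, with marginals $p,q$. Through (3), inner products and norms are those of $L^2(\nu)$. Let $\theta=\theta_{UV}$ be the largest absolute mixed difference of $\Phi$ in these two coordinates. It is at most four times the largest absolute $(U,V)$ entry of the Hessian at any one point of this slice. So (b) gives $\sum_V\theta_{UV}^2\le16\eta_0$ at every $x$.

Write $\nu(\alpha,\beta)=p(\alpha)q(\beta)(1+h(\alpha,\beta))$. All cross-ratios of $\nu$ lie in $[e^{-\theta},e^\theta]$. Hence, for $\theta\le1$,
$$|\log(1+h)|\le\theta,\qquad |h|\le2\theta,\qquad |\log(1+h)-h|\le\theta^2.$$
On the slice, $\Phi-\log(1+h)$ is a function of $\alpha$ plus a function of $\beta$. Since $g_x$ is balanced,
$$B_{UV}(x)=\sum_{\alpha,\beta}g_x(U,\alpha)\,g_x(V,\beta)\log(1+h(\alpha,\beta)).$$

Decompose $f=\text{const}+f_1(\alpha)+f_2(\beta)+r$, where $f_1,f_2$ have mean zero and $r$ is orthogonal to all functions of one coordinate. Put $b=\|f_1\|+\|f_2\|$. Then $|P_Uf_1|\le2\theta\|f_1\|$ and $|P_Vf_2|\le2\theta\|f_2\|$ pointwise. Also $Q_Uf=f_1-P_Uf_1+r$ and $Q_Vf=f_2-P_Vf_2+r$. Therefore
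$$\langle Q_Uf,Q_Vf\rangle=\|r\|^2-\langle f_1,f_2\rangle+\langle P_Uf_1,P_Vf_2\rangle\ge\|r\|^2-\langle f_1,f_2\rangle-4\theta^2b^2.\tag{2}$$

We compare $B_{UV}$ with $\langle f_1,f_2\rangle=\sum_{\alpha,\beta}(pf_1)(\alpha)\,(qf_2)(\beta)\,h(\alpha,\beta)$. The $\ell^1$ distance from $g_x(U,\cdot)$ to $pf_1$ is at most $e_U=4\theta b+P_U|r|$. Likewise, the distance from $g_x(V,\cdot)$ to $qf_2$ is at most $e_V=4\theta b+P_V|r|$. Both $pf_1$ and $qf_2$ have $\ell^1$ norm at most $b$. Thus
$$|B_{UV}-\langle f_1,f_2\rangle|\le\theta(be_U+be_V+e_Ue_V)+\theta^2b^2.$$
The $\nu$-mean of the right side is at most $C(\theta^2b^2+\theta b\|r\|+\theta\|r\|^2)$. For small $\eta_0$, this is at most $\|r\|^2+C'\theta^2b^2$. Moreover, $\|Q_Uf\|^2\ge(1-4\theta^2)\|f_1\|^2$, and similarly for $V$. With (2), this yields
$$\langle Q_Uf,Q_Vf\rangle\ge-\mathbb E_\nu B_{UV}-C\theta^2\big(\|Q_Uf\|^2+\|Q_Vf\|^2\big).\tag{3}$$

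Average (3) over the other blocks and sum over ordered pairs. Using (a),
$$\mathbb E(\mathcal Lf)^2\ge\mathcal E(f)-\tfrac12\mathbb E|g_x|^2-C\eta_0\,\mathcal E(f)\ge\tfrac14\mathcal E(f).\qquad∎$$

For the rest of this subsection, fix $1\le\ell\le\rho$ and put $N=n^\ell$. Write $y$ for the blocks of size $\ell$ and $z$ for the larger ones. Let $\iota(y)$ be the vector of indicators $\mathbf 1[y_U=\alpha]$. It has dimension $O(N)$.

**Proposition 4.** *Let $\hat H(y)$ be the average of $H_\ell(y,z)$ over a given list of values of $z$. In polynomial time one can compute a matrix $M$, with $O(1)$ rows and columns of norm $O(N^{-1/2})$, such that*
$$g^\top\nabla^2\hat H(y)\,g\le|Mg|^2+|g|^2/8$$
*for every $y$ and every balanced $g$.*

**Proof:** Expand each term in the indicators of the blocks that it reads. This gives
$$\hat H(y)=\sum_{r\le C}\langle T_r,\iota(y)^{\otimes r}\rangle,$$
where the tensors $T_r$ are symmetric and vanish when a block is repeated. By Proposition 1(b), any $r$ such blocks read by one term contain $r\ell$ constants. By Proposition 1(a), the entries of $T_r$ are then $O(N^{1-r})$.

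On balanced vectors, $\nabla^2\hat H(y)$ has the same quadratic form as
$$J(y)=\sum_{r\ge2}r(r-1)\,T_r(\cdot,\cdot,\iota(y),\dots,\iota(y)).$$
For each $r\ge2$ and each tuple $\mu$ of $r-2$ indices, put $J_\mu=r(r-1)T_r(\cdot,\cdot,\mu)$ and $p_\mu=N^{2-r}$. Then $\sum_\mu p_\mu=O(1)$, and $J_\mu$ has entries $O(p_\mu/N)$. Each $J(y)$ is a sum of some of the $J_\mu$. By Cauchy–Schwarz,
$$|J(y)g|^2\le g^\top\Gamma g,\qquad \Gamma=\Big(\sum_\mu p_\mu\Big)\sum_\mu J_\mu^2/p_\mu.$$
Consequently $g^\top J(y)g\le|g|^2/16+4g^\top\Gamma g$.

The matrix $\Gamma$ is positive semidefinite with entries $O(1/N)$, so its trace is $O(1)$. Let $M^\top M$ be the spectral part of $4\Gamma$ with eigenvalues above $1/16$. It has rank $O(1)$ and diagonal entries $O(1/N)$, and $4\Gamma\preceq M^\top M+I/16$. ∎

The next proposition is the main step. It adds one level while preserving stability.

**Proposition 5.** *Let $\Phi(z)$ be $(\ell+1)$-stable. Compute $M$ by Proposition 4 from $C\log(n/\varepsilon)$ independent samples of $\pi[\Phi]$, with $C$ sufficiently large. With probability at least $1-\varepsilon$, the functions*
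$$\Phi_{\lambda,t}(y,z)=\Phi(z)+t\Big(H_\ell(y,z)-\tfrac12|M\iota(y)-\lambda|^2\Big),\qquad 0\le t\le1,\quad|\lambda|=O(\sqrt N),$$
*are all $\ell$-stable.*

**Proof:** Let $\bar H(y)=\mathbb E_{\pi[\Phi]}H_\ell(y,\cdot)$. There are polynomially many terms, and each reads boundedly many blocks. Fix a small constant $\zeta>0$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ the empirical frequency of every ground formula of level $\ell$ is within $\zeta$ of its probability, for all $y$. By Proposition 1, the Hessian of $\hat H-\bar H$ then has entries $O(\zeta/N)$, and hence norm $O(\zeta)$. We may thus assume that
$$g^\top\nabla^2\bar H(y)g\le|Mg|^2+|g|^2/4\tag{4}$$
for all $y$ and all balanced $g$.

Put $\Lambda(y)=-\frac t2|M\iota(y)-\lambda|^2$. Since $|M\iota(y)-\lambda|=O(\sqrt N)$, we have $|\Lambda|=O(N)$ and $\delta_U\Lambda=O(1)$. This gives part (a) of stability.

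For part (b), let $K$ have order $\ell-1$ with constant $L$. Constants may now depend on $L$, and $n$ is large. Put $G=tH_\ell+K$, which has order $\ell$, and $\pi=\pi[\Phi+G+\Lambda]$. The conditional law of $z$ is $\pi_y=\pi[\Phi+G(y,\cdot)]$. The marginal law of $y$ is $\pi[\Xi+\Lambda]$, where
$$\Xi(y)=\log\sum_ze^{\Phi(z)+G(y,z)}.$$
By stability of $\Phi$, every $\pi[\Phi+\theta G(y,\cdot)]$ with $0\le\theta\le1$ has Poincaré constant $O(1)$. Under each of these distributions,
$$\operatorname{Var}f\le C\sum_{|V|>\ell}(\delta_Vf)^2.\tag{5}$$

*Step 1: changing one block of $y$ barely moves $z$.* Fix $y$. For $i=(U,\alpha)$ with $|U|=\ell$, let
$$R_i(z)=\frac{\pi_{y^i}(z)}{\pi_y(z)}=\frac{e^{G(y^i,z)-G(y,z)}}{\mathbb E_y\,e^{G(y^i,\cdot)-G(y,\cdot)}}.$$
As $\delta_UG=O(1)$, we have $R_i\le C$. For $|V|>\ell$,
$$\delta_VR_i\le Cn^{\ell-|U\cup V|}\le Cn^{-1/2}\tau_{UV}.$$
Let $S$ be the covariance matrix of the $R_i$ under $\pi_y$. Applying (5) to $\sum_ig_iR_i$ and using Proposition 2 gives
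$$\|S\|=O(1/n).\tag{6}$$

*Step 2: the Hessian of $\Xi$.* Let $D(z)=\nabla_y^2G(y,z)$. For indices $i,j$ in distinct blocks $U,U'$ of size $\ell$,
$$\nabla^2\Xi(y)_{ij}=\log\mathbb E_y\big[R_iR_je^{D_{ij}}\big].$$
Here $|D_{ij}|\le C\tau_{UU'}\le C/n$. Also $\mathbb E_yR_iR_j=1+S_{ij}$, and $\mathbb E_y|R_iR_j-1|=O(n^{-1/2})$ by (6). Expanding the exponential and the logarithm,
$$\nabla^2\Xi(y)_{ij}=\mathbb E_yD_{ij}+S_{ij}+O\big(S_{ij}^2+n^{-1/2}\tau_{UU'}\big).$$
Deleting the diagonal blocks of $S$ at most doubles its norm. The symmetric matrix $(S_{ij}^2)$ has row sums at most $\|S\|^2$. The contribution of $K$ to $D$ has entries $O(\tau_{UU'}/n)$. By (6) and Proposition 2,
$$\big\|\nabla^2\Xi(y)-t\,\mathbb E_y\nabla_y^2H_\ell(y,\cdot)\big\|=O(n^{-1/2}).\tag{7}$$

*Step 3: replacing $\pi_y$ by $\pi[\Phi]$.* These two distributions may be almost mutually singular, so we compare the averaged Hessians directly. Put
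$$X=\mathbb E_y\nabla^2_yH_\ell(y,\cdot)-\nabla^2\bar H(y).$$
By Proposition 1, both matrices on the right have entries $O(1/N)$.

For $|g|_\infty\le1$, let $f(z)=g^\top\nabla_y^2H_\ell(y,z)g$. Each term of $H_\ell$ contributes to $f$ a function of its own blocks, bounded by a constant times its absolute coefficient. So $\delta_Vf=O(n^{\ell-|V|})$ by Proposition 1(a). The same bound holds for $G(y,\cdot)$. By (5), both have variance
$$O\Big(\sum_{|V|>\ell}n^{2\ell-2|V|}\Big)=O(N/n).$$
The derivative in $\theta$ of the mean of $f$ under $\pi[\Phi+\theta G(y,\cdot)]$ is $\operatorname{Cov}(f,G(y,\cdot))=O(N/n)$. Integrating from $0$ to $1$ and rescaling gives
$$|g^\top Xg|\le C(N/n)\,|g|_\infty^2\qquad\text{for all }g.$$

Now let $g$ be a unit eigenvector of $X$ with eigenvalue $\chi\ne0$. The rows of $X$ have norm $O(N^{-1/2})$, so $|g|_\infty\le C/(|\chi|\sqrt N)$. Therefore $|\chi|\le C/(n\chi^2)$, and $\|X\|=O(n^{-1/3})$. With (7), uniformly in $y$,
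$$\big\|\nabla^2\Xi(y)-t\nabla^2\bar H(y)\big\|=O(n^{-1/3}).\tag{8}$$

*Step 4: the marginal of $y$.* The Hessian of $\Lambda$ has entries $O(1/N)$. Let $g_U$ be $g$ with all entries outside block $U$ set to zero. For balanced $g$,
$$g^\top\nabla^2\Lambda\,g=-t|Mg|^2+t\sum_U|Mg_U|^2\le-t|Mg|^2+C|g|^2/N.$$
With (4) and (8), this gives $g^\top\nabla^2(\Xi+\Lambda)g\le(1/4+o(1))|g|^2$. By (8), the rows of this Hessian have norm $O(N^{-1/2}+n^{-1/3})$. Proposition 3 shows that the marginal of $y$ has Poincaré constant at most $4$.

*Step 5: the joint law.* For any $f(y,z)$, put $\bar f(y)=\mathbb E_yf(y,\cdot)$. By Step 4,
$$\operatorname{Var}_\pi f=\mathbb E\operatorname{Var}_yf+\operatorname{Var}\bar f\le\mathbb E\operatorname{Var}_yf+4\,\mathbb E\sum_i\big(\bar f(y^i)-\bar f(y)\big)^2.$$
Moreover,
$$\bar f(y^i)-\bar f(y)=\mathbb E_y\big[R_i\,(f(y^i,\cdot)-f(y,\cdot))\big]+\operatorname{Cov}_y(R_i,f(y,\cdot)).$$
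We have $R_i\le C$ and $\sum_i\operatorname{Cov}_y(R_i,f)^2\le\|S\|\operatorname{Var}_yf$. Hence
$$\operatorname{Var}_\pi f\le C\,\mathbb E\operatorname{Var}_yf+C\,\mathbb E_\pi\sum_i\big(f(y^i,z)-f(y,z)\big)^2.$$
The first summand is $O(\mathcal E(f))$ by the Poincaré inequality for $\pi_y$. So is the second, because $\delta_U(G+\Lambda)=O(1)$ bounds the conditional probability of every value of $y_U$ from below. ∎

### 5.4 Inference and Learning

**Theorem 2.** *Every separated DA-MLN is tractable.*

**Proof:** Domains below a constant size are handled by enumeration. Otherwise we build a tree of depth $\rho$. The root is the zero function of no blocks, which is $(\rho+1)$-stable.

At an $(\ell+1)$-stable node $\Phi$, draw samples by Fact 1 and compute $M$ as in Proposition 5. Let $d=O(1)$ be its number of rows, and choose $C$ so that $|M\iota(y)|\le C\sqrt N$ always. The children of $\Phi$ are the functions
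$$\Phi_{\lambda,1},\qquad \lambda\in\mathbb Z^d,\quad|\lambda|_\infty\le C\sqrt N+1.$$
The tree has $n^{O(1)}$ nodes. We give every subroutine error and failure probability $(\varepsilon/n)^{C'}$ for a large constant $C'$, so a union bound covers them all.

We have $Z[\Phi_{\lambda,0}]=Z[\Phi]\prod_{|U|=\ell}|\Omega_U|$, and all the $\Phi_{\lambda,t}$ are stable. Going down the tree with Fact 1, we can therefore estimate $Z[\Phi]$ and sample from $\pi[\Phi]$ at every node.

For every $y$, the grid contains a lattice point nearest to $M\iota(y)$. Also $\sum_{j\in\mathbb Z}e^{-(j-u)^2/2}<4$ for all real $u$. Thus
$$e^{-d/8}\le\sum_\lambda e^{-|M\iota(y)-\lambda|^2/2}\le4^d.$$
Let $W(x)=\sum_{\text{leaves }\Phi}e^{\Phi(x)}$. Apply the last inequality at each node, from the leaves upward, and use $|H_0|=O(1)$. This gives
$$c\,W(x)\le e^{H(x)}\le C\,W(x)\qquad\text{for every }x\supseteq\omega.\tag{9}$$

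To sample from $\nu\propto W$, choose a leaf with probability proportional to $Z[\Phi]$, sample from $\pi[\Phi]$, and choose $x_\emptyset$ uniformly. By (9), rejection sampling turns this into a sampler for $P(\cdot\mid\omega)$ with acceptance probability bounded below by a constant. Finally,
$$Z(\omega)=|\Omega_\emptyset|\Big(\sum_{\text{leaves }\Phi}Z[\Phi]\Big)\,\mathbb E_\nu\big[e^H/W\big],$$
and by (9) the expectation can be estimated from $O(\varepsilon^{-2})$ samples.

Polynomially many bits of precision suffice throughout. In particular, Step 4 has constant slack, so an approximate eigendecomposition is enough in Proposition 4. ∎

**Remark:** The proof uses the formulas only through Proposition 1. Its constants are therefore uniform over weights in a bounded box. It also applies when connection numbers are aggregated by a sum. For typed domains whose sizes are within a constant factor of one another, it applies after omitting ill-typed atoms and groundings, since the scaling factors remain $\Theta(n^{k-a})$.

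Theorems 1 and 2 together give the dichotomy.

**Corollary 1.** *Assume NP ≠ RP, and let $\mathcal S$ be a set of shapes. All DA-MLNs whose formulas have shapes in $\mathcal S$ are tractable if and only if every shape in $\mathcal S$ is separated.*

**Corollary 2.** *Fix separated formulas and a bounded box of weight vectors. Given evidence $\omega$ and possibly incomplete training data $\omega'\supseteq\omega$, one can find weights whose log-likelihood $\log P_w(\omega'\mid\omega)$ is within $\varepsilon$ of the maximum over the box. This takes time $\mathrm{poly}(n,1/\varepsilon)$ and succeeds with probability at least $3/4$.*

**Proof:** The objective is $\log Z_w(\omega')-\log Z_w(\omega)$. Its partial derivatives are bounded by $n^\rho$, because $0\le n_i/s_i\le n^\rho$. The number of weights is fixed, so a grid of polynomial size suffices. Evaluate each grid point by Theorem 2, using medians to reduce the failure probability. ∎

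## 6 Handling Other Scaling Factors

We now replace each $s_i$ by $n^{\gamma_i}$ for a fixed rational $\gamma_i$. Standard MLNs have $\gamma_i=0$.

**Definition 7. (Critical exponent)** Let a shape have $k$ variables, and let $a_1\le a_2$ be the sizes of its two smallest nonempty members. Its *critical exponent* is
$$\gamma^*=k-\frac{a_1+a_2}{2}.$$
If it has fewer than two nonempty members, put $\gamma^*=-\infty$.

Thus $n^{\gamma^*}$ is the geometric mean of the two corresponding connection numbers.

**Theorem 3.** *(a) If $\gamma_i>\gamma_i^*$ for every formula, then the network is tractable for all finite weights.*

*(b) Let $\sigma$ be a shape one of whose members contains all its variables, and let $\gamma<\gamma^*$. There is a hard network consisting of two formulas of shape $\sigma$, both scaled by $n^\gamma$.*

**Proof of (a):** Choose $\eta>0$ with $\gamma_i\ge\gamma_i^*+\eta$ for all $i$. Treat each of the boundedly many values of $x_\emptyset$ separately.

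A grounding with $k-j$ constants can read two distinct nonempty blocks $U,V$ only if $|U|+|V|\ge a_1+a_2-2j$. There are $O(n^{k-j-|U\cup V|})$ such groundings, each with coefficient $O(n^{-\gamma_i})$. Hence $\delta_{UV}H=O(n^{-\eta}\tau_{UV})$, and $\|\nabla^2H\|=O(n^{-\eta})$ by Proposition 2. For large $n$, Proposition 3 applies to $tH$ for all $t\in[0,1]$. Fact 1 completes the proof.

**Proof of (b):** Put $\eta=\gamma^*-\gamma$. Let $A,B$ be distinct members of $\sigma$ of sizes $a_1,a_2$, listed as tuples. Take $\Theta$ as in Theorem 1, and observed atoms $L_+,L_-$ on all the variables. With $Q,T$ unobserved, use
$$2:\ \Theta\wedge L_+\wedge(Q(A)\Leftrightarrow T(B)),\qquad 2:\ \Theta\wedge L_-\wedge\neg(Q(A)\Leftrightarrow T(\tilde B)),$$
where $\tilde B$ is a reordering of $B$ specified below.

The evidence on $L_\pm$ will depend only on the values of the variables in $A\cup B$. Each selected assignment to these variables adds $J(1\pm\xi\xi')$ to $H$. Here $\xi$ is a $Q$-spin, $\xi'$ is a $T$-spin, and
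$$J=n^{\eta+(a_1+a_2)/2-|A\cup B|}.$$
Let $\mathcal G$ be a simple graph on $m$ vertices, and take $n=m^{\lceil5/\eta\rceil+2}$.

*Case 1: $A\not\subseteq B$.* Let $\tilde B=B$, and fix the variables of $A\cap B$ to $1$. This leaves $N_1=n^{|A\setminus B|}$ $Q$-spins and $N_2=n^{|B\setminus A|}\ge N_1$ $T$-spins. Any of the former can be coupled to any of the latter, and $J=n^\eta/\sqrt{N_1N_2}$.

Give each vertex its own $\lfloor N_1/m\rfloor$ $Q$-spins, and each edge its own $\lfloor N_2/m^2\rfloor$ $T$-spins. Couple the spins of edge $ij$ positively to those of $i$ and negatively to those of $j$. Let $\mu_i$ be the sum of the spins of $i$. Up to a known additive constant, summing out $T$ leaves the exponent
$$\lfloor N_2/m^2\rfloor\sum_{ij\in E(\mathcal G)}\log\cosh\big(J(\mu_i-\mu_j)\big).$$
By convexity, its maximum is $\Delta\cdot\mathrm{mc}(\mathcal G)$, where $\Delta=\lfloor N_2/m^2\rfloor\log\cosh(2J\lfloor N_1/m\rfloor)$.

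*Case 2: $A\subset B$.* Choose $u\in A$ and $v\in B\setminus A$, and let $\tilde B$ exchange them. Fix the variables of $A\setminus\{u\}$ to $1$. This leaves $N_1=n$ $Q$-spins $\xi_1,\dots,\xi_n$. For each pair $(p,q)$, there are $n^{a_2-a_1-1}$ spins $T(B)$ with $u=p$ and $v=q$. The first formula can couple them to $\xi_p$, and the second to $\xi_q$.

Give each vertex its own $\lfloor n/m\rfloor$ $Q$-spins. Switch on both couplings whenever $p$ belongs to $i$, $q$ belongs to $j$, and $ij$ is an edge with $i<j$. Summing out $T$ leaves $n^{a_2-a_1-1}\log\cosh(2J)$ times the size of a cut in the blown-up graph. Its maximum is $\Delta\cdot\mathrm{mc}(\mathcal G)$, where $\Delta=\lfloor n/m\rfloor^2n^{a_2-a_1-1}\log\cosh(2J)$.

In both cases there are $2^{N_1}$ assignments to the relevant $Q$-spins. So, up to a known additive constant,
$$\log Z(\omega)=\Delta\cdot\mathrm{mc}(\mathcal G)+O(N_1).$$
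Since $\log\cosh u\ge c\min(u,u^2)$ for $u\ge0$, both cases give $\Delta/N_1\ge cn^\eta/m^4\ge cm$. For large $m$, a factor-2 approximation of $Z(\omega)$ therefore determines $\mathrm{mc}(\mathcal G)$. ∎

**Example:** The shape of the smokers rule has $\gamma^*=1$. By Theorems 2 and 3, all networks of this shape are tractable for $\gamma\ge1$, and some network of this shape is hard for each $\gamma<1$. The shape of $Q(u)\wedge T(u,v)$ has $\gamma^*=1/2$, so there the DA-MLN factor $n$ is larger than tractability requires.

## 7 Conclusion and Future Work

The scaling of [11] was introduced to make weights transfer between domains. We have shown that it also changes the complexity of inference. Under arbitrary evidence, a formula shape guarantees polynomial-time approximate inference for all finite weights exactly when it is separated, assuming NP ≠ RP.

Three questions remain. First, the dichotomy classifies shapes, and a particular non-separated network may still be easy. Second, the degree of our running time grows with the weights. We make no claim of practical efficiency, and it would be useful to remove this dependence. Third, Theorem 3 does not settle the boundary $\gamma=\gamma^*$ when $a_1<a_2$. The DA-MLN scaling never lies on that boundary, but other aggregation functions can.
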